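\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hV}{\widehat V}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hP}{\widehat P}
\newcommand{\dn}{d^{\mathsf n}}
\newcommand{\Na}{N^{\mathsf a}}
\newcommand{\Nm}{N^{\mathsf m}}
\newcommand{\Cn}{C_{\mathsf n}}
\newcommand{\Cr}{C^\star_{\mathrm r}}

\title{A Short Proof of Sample Efficiency for Tabular Self-Play\\
in Offline Robust Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

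\begin{document}
\maketitle

\begin{abstract}
Offline robust multi-agent reinforcement learning seeks policies that are learned
from a fixed dataset and withstand perturbations of the environment. For tabular
robust two-player zero-sum Markov games (RTZMGs), Li, Zheng, Ni, Shan, Zhang and Li
bound the equilibrium gap of their algorithm RTZ-VI-LCB through a long variance
analysis. We give a short, elementary proof of that bound for the same algorithm.
The uncertainty-dependent factor in the bound always lies between $H-1$ and $H$,
where $H$ is the horizon, and this makes it unnecessary to track variances over time.
Our proof also weakens the burn-in condition to having as many episodes as states.
The printed statement needs three small corrections, which we show to be necessary.
A separate short argument improves the sample complexity by a factor of order at
least $H$ under the original burn-in condition.
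\end{abstract}

\section{Introduction}
In multi-agent reinforcement learning (MARL), several players learn to act in one
environment. When interaction is expensive, they must learn from logged episodes.
When the environment may change after those episodes are logged, they must also
guard against errors in the transition kernel. Offline robust two-player zero-sum
Markov games (RTZMGs) are a basic model with both features.

\emph{The difficulty is to control worst-case values with data that cover only part
of the game.} Consider horizon $H$, $S$ states, $A$ and $B$ actions, and total
variation (TV) uncertainty levels $\sigma^+,\sigma^-$. The main theorem of Li et
al.~\cite[Theorem~4.2]{source} says that RTZ-VI-LCB finds an $\varepsilon$-robust
Nash equilibrium (NE) from $\widetilde O(\Cr H^4S(A+B)f/\varepsilon^2)$ samples.
Here $\Cr$ measures coverage, and
\begin{equation}\label{eq:f}
f=\min\{g(\sigma^+),\,g(\sigma^-),\,H\},\qquad
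g(\sigma)=\frac{H\sigma-1+(1-\sigma)^H}{\sigma^2}.
\end{equation}
Their proof is the only one we know. It compares empirical, nominal and worst-case
variances, bounds the range of the value estimates, sums the variances over time,
and solves a self-bounding inequality. This leads us to ask:
\begin{quote}\centering
\emph{How much of this analysis does the guarantee of RTZ-VI-LCB require?}
\end{quote}

\subsection{Contribution}
We prove the guarantee without any of these four steps; see
Table~\ref{tab:compare}. Apart from standard dynamic programming and the minimax
theorem, we quote only the Hoeffding and Chernoff bounds.

\textbf{(i) A short proof of the upper bound}: Since $H-1\le f\le H$, the target is
a Hoeffding-type rate. We therefore need just two facts about the Bernstein penalty.
It dominates the one-step error, and it is $\widetilde O(H/\sqrt N)$ after $N$
visits. Two inductions and Jensen's inequality then give the theorem.

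\textbf{(ii) Direct concentration arguments}: The first fact reduces to a scalar
inequality at $S$ clipping levels, and no true variance enters. The subsampling step
is justified by a symmetry argument. Both need only $K\ge S$ episodes.

\textbf{(iii) A sharper rate}: Under the original burn-in condition, one additional
argument replaces $H^4f$ by $H^3\min\{H,1/\min\{\sigma^+,\sigma^-\}\}$. The proof of
(i) does not use it.

\begin{table}[h]
\centering
\caption{Two proofs of the same bound. The last row omits constants and logarithms,
and $\dn_{\mathsf m}$ is the least positive visitation probability of the behavior
policy.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
Ingredient & Li et al.~\cite{source} & Theorem~\ref{thm:main} here\\
\midrule
Comparison of true and empirical variances & Lemma D.1 & not needed\\
Contraction of the value range & Lemma D.3 & not needed\\
Total variance along a trajectory & Lemma D.4 & not needed\\
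Self-bounding inequality & Appendix D.2 & not needed\\
Episodes required & $H^2S(A+B)/\dn_{\mathsf m}$ & $S$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
We review the work from which our tools come.

\paragraph{Finite-sample studies of offline zero-sum games.}
Cui and Du~\cite{cuidu} introduced unilateral concentrability. Their Hoeffding
analysis of non-robust games is the closest precedent for our argument. It splits
the data into $H$ parts and obtains the gap
$\widetilde O(\sqrt{C^\star SABH^5/K})$. Bounding a gap by expected penalties is the
usual pessimism argument~\cite{jin}. Yan et al.~\cite{yan} obtained the dependence
on $A+B$ from clipped concentrability and a deterministic best response. Like
\cite{source}, we use their device.

\paragraph{Robustness in MARL.}
Blanchet et al.~\cite{blanchet} studied offline robust Markov games under partial
coverage. With a generative model, Shi et al.~\cite{shigame} obtained the horizon
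dependence in (iii). Our refinement adapts their contraction of the value range and
the total variance method of~\cite{azar}. Wang~\cite{wang} recently removed the
dependence on the joint action space for robust coarse correlated equilibria, also
with a generative model.

\paragraph{Single-agent offline and robust RL.}
Two-fold subsampling and its coupling with independent data are due to Gen Li et
al.~\cite{settling}, and Shi and Chi~\cite{shichi} applied them to robust problems.
The TV dual formula goes back to Iyengar~\cite{iyengar}. Its use to reduce
concentration to clipped value functions appears in~\cite{curious}. Empirical
Bernstein inequalities are classical~\cite{audibert,maurer}. We prove a crude
version by the known self-normalized method~\cite{howard}, starting from an
elementary inequality used in~\cite{prod}.

\section{Problem Formulation}
We use the model of~\cite{source}. The state and action sets
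$\cS,\mathcal A,\mathcal B$ have sizes $S,A,B$, and the horizon is $H\ge2$. Write
$x=(s,a,b)$. The rewards $r_h(x)\in[0,1]$ are deterministic, and
$P^0_{h,x}\in\Delta(\cS)$ is the nominal law of the next state. The max-player and
the min-player use Markov policies $\mu$ and $\nu$.

\paragraph{Uncertainty set.}
For $\sigma\in(0,1]$, $p\in\Delta(\cS)$ and $V\in\mathbb R^S$, let
\[
\cU^\sigma(p)=\{q\in\Delta(\cS):\tfrac12\|q-p\|_1\le\sigma\},\qquad
\cT_\sigma(p,V)=\min_{q\in\cU^\sigma(p)}qV.
\]
The corresponding maximum is $-\cT_\sigma(p,-V)$. A kernel $P$ lies in
$\cU^\sigma(P^0)$ if $P_{h,x}\in\cU^\sigma(P^0_{h,x})$ for all $(h,x)$.

\paragraph{Offline dataset.}
The data are $K$ independent episodes, with $K\ge2$ even. They are generated under
$P^0$ by a behavior policy $(\mu^{\mathsf n},\nu^{\mathsf n})$ from an initial law
$\varrho^{\mathsf n}$. Their visitation probabilities are $\dn_h(s)$ and $\dn_h(x)$,
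and $\dn_{\mathsf m}$ is the least positive $\dn_h(x)$. We write
$d_h^{\mu,\nu,P}(x)$ for the visitation probabilities of $(\mu,\nu)$ under $P$,
started from the target initial law $\varrho$.

\paragraph{Robust value functions.}
Let $V_h^{\mu,\nu,P}(s)$ be the expected reward from state $s$ over steps
$h,\dots,H$, and put
\[
V_h^{\mu,\nu,\sigma^+}=\inf_{P\in\cU^{\sigma^+}(P^0)}V_h^{\mu,\nu,P},\qquad
V_h^{\mu,\nu,\sigma^-}=\sup_{P\in\cU^{\sigma^-}(P^0)}V_h^{\mu,\nu,P}.
\]
The rows of $P$ can be chosen separately, backward in time~\cite{iyengar}. Hence
one kernel attains the infimum for all $(h,s)$, and
\begin{equation}\label{eq:bellman}
V_h^{\mu,\nu,\sigma^+}(s)=\E_{a\sim\mu_h(s),\,b\sim\nu_h(s)}
\big[r_h(x)+\cT_{\sigma^+}(P^0_{h,x},V_{h+1}^{\mu,\nu,\sigma^+})\big].
\end{equation}
The analogous statements hold for the supremum.

\paragraph{Robust Nash equilibrium.}
Let $V_h^{\star,\nu,\sigma^+}=\max_\mu V_h^{\mu,\nu,\sigma^+}$ and
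$V_h^{\mu,\star,\sigma^-}=\min_\nu V_h^{\mu,\nu,\sigma^-}$. Fix a robust NE
$(\mu^\star,\nu^\star)$, that is, a pair attaining the two game values:
$V_h^{\star,\nu^\star,\sigma^+}=V_h^{\star,\sigma^+}$ and
$V_h^{\mu^\star,\star,\sigma^-}=V_h^{\star,\sigma^-}$. With
$V(\varrho)=\E_{s\sim\varrho}V(s)$, the quantity to be bounded is
\[
\Gap(\mu,\nu)=\max\big\{V_1^{\star,\nu,\sigma^+}(\varrho)-V_1^{\star,\sigma^+}(\varrho),\
V_1^{\star,\sigma^-}(\varrho)-V_1^{\mu,\star,\sigma^-}(\varrho)\big\}.
\]

\section{Algorithm Design}
This section recalls RTZ-VI-LCB from~\cite{source}. Fix $\delta\in(0,1)$ and set
\[
L=\log\frac{KH}{\delta}\ge\log4,\qquad
\ell=\log\frac{HS}{\delta}\ge\log2,\qquad M=S(A+B).
\]

\subsection{Building an Empirical Nominal Model}
Split the episodes into halves $\cD^{\mathsf a}$ and $\cD^{\mathsf m}$, which visit
$s$ at step $h$ respectively $\Na_h(s)$ and $\Nm_h(s)$ times. Define the trimmed
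count
\[
n_h(s)=\Big\lfloor\max\Big\{\Na_h(s)-10\sqrt{\Na_h(s)\,\ell},\,0\Big\}\Big\rfloor.
\]
For each $(h,s)$, keep a uniformly random subset of $\min\{n_h(s),\Nm_h(s)\}$ of the
transitions of $\cD^{\mathsf m}$ from $(h,s)$. Call the result $\cD_0$. Let $N_h(x)$
be its number of transitions from $(h,x)$, let $\hP_{h,x}$ be their empirical
next-state law, and let $\widehat r_h(x)=r_h(x)$. If $N_h(x)=0$, take $\hP_{h,x}$
uniform and $\widehat r_h(x)=0$. Appendix~\ref{app:data} proves the following form
of the coupling in~\cite{settling}.

\begin{lemma}\label{lem:data}
If $K\ge S$, then $\cD_0$ can be coupled with a dataset $\cD'$ as follows.
\begin{itemize}
\item[(a)] Given $\cD^{\mathsf a}$, the dataset $\cD'$ has $n_h(s)$ transitions from
each $(h,s)$. They are all independent and are drawn according to
$(\mu^{\mathsf n},\nu^{\mathsf n},P^0)$.
\item[(b)] With probability at least $1-\delta/4$, we have $\cD'=\cD_0$.
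\item[(c)] With probability at least $1-\delta/4$, the counts of $\cD'$ satisfy
$N_h(x)\ge K\dn_h(x)/16$ for all $(h,x)$ with $K\dn_h(x)\ge3600L$.
\end{itemize}
\end{lemma}

\subsection{Robust Value Iteration with Confidence Bounds}
Start from $\hV^\pm_{H+1}=0$. For $h=H,\dots,1$, compute
\begin{align*}
\hQ_h^+(x)&=\min\big\{\widehat r_h(x)+\cT_{\sigma^+}(\hP_{h,x},\hV^+_{h+1})+\beta_h^+(x),\,H\big\},\\
\hQ_h^-(x)&=\max\big\{\widehat r_h(x)-\cT_{\sigma^-}(\hP_{h,x},-\hV^-_{h+1})-\beta_h^-(x),\,0\big\}.
\end{align*}

\paragraph{Penalty term.}
Set $\beta_h^\pm(x)=H$ if $N_h(x)=0$. Otherwise, for a universal constant $\Cn$, set
\begin{equation}\label{eq:beta}
\beta_h^\pm(x)=\min\Bigg\{\max\Bigg\{
\sqrt{\frac{\Cn L\,\Var_{\hP_{h,x}}(\hV^\pm_{h+1})}{N_h(x)}},\
\frac{2\Cn HL}{N_h(x)}\Bigg\},\,H\Bigg\}.
\end{equation}

\paragraph{Policy estimation.}
Let $(\mu_h^\pm(s),\nu_h^\pm(s))$ be a saddle point of the matrix game
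$\hQ_h^\pm(s,\cdot,\cdot)$, and let $\hV_h^\pm(s)\in[0,H]$ be its value. The output
is $(\widehat\mu,\widehat\nu)=(\mu^-,\nu^+)$.

\section{Performance Guarantees}
We first define the coverage coefficient, with the convention $0/0=0$.

\begin{definition}[Robust unilateral clipped concentrability]\label{def:C}
$\Cr$ is the supremum of
\[
\frac{\min\{d_h^{\mu,\nu,P}(x),\,1/M\}}{\dn_h(x)}
\]
over all $(h,x)$, all triples $(\mu,\nu^\star,P)$ with $P\in\cU^{\sigma^+}(P^0)$,
and all triples $(\mu^\star,\nu,P)$ with $P\in\cU^{\sigma^-}(P^0)$.
\end{definition}

We assume $\Cr<\infty$, since otherwise the bounds say nothing. The main theorem is
proved in Appendix~\ref{app:main}.

\begin{theorem}[Upper bound for RTZ-VI-LCB]\label{thm:main}
Let $H\ge2$, $\sigma^\pm\in(0,1]$, $\delta\in(0,1)$ and $\Cn\ge192$, and let $f$ be
as in \eqref{eq:f}. If $K\ge S$, then with probability at least $1-\delta$,
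\[
\Gap(\widehat\mu,\widehat\nu)\le
c_1\sqrt{\frac{\Cr H^3S(A+B)\log\frac{KH}{\delta}}{K}\,f},
\qquad c_1=16\sqrt{2\Cn}.
\]
In particular, for any $c_0\ge1$, this holds under the burn-in condition
of~\cite{source},
\begin{equation}\label{eq:burn}
KH\ge c_0\,\frac{H^2S(A+B)}{\dn_{\mathsf m}}\,f\log\frac{KH}{\delta}.
\end{equation}
\end{theorem}

\begin{remark}[Corrections to the printed statement]\label{rem:fix}
We depart from the text of~\cite{source} in three places, and the statement is
false without each change. The first two agree with the proof in~\cite{source}.
\begin{enumerate}
\item Its Definition~4.1 pairs $(\mu,\nu^\star)$ with $\sigma^-$ and
$(\mu^\star,\nu)$ with $\sigma^+$, whereas its Appendix~D.2 uses the pairing above.
The two coincide when $\sigma^+=\sigma^-$. Appendix~\ref{app:example} gives a
counterexample for the printed pairing.
\item Its pseudocode sets $\hV^+_{H+1}=H$, whereas its Appendix~G.2 uses terminal
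value $0$. The value $H$ forces $\hQ^+\equiv H$, so that $\widehat\nu$ ignores the
data.
\item We exclude $H=1$. There $f=0$, so the statement would promise an exact
equilibrium for every $K$, even when $\cD_0$ is empty.
\end{enumerate}
\end{remark}

Tracking variances is unnecessary for Theorem~\ref{thm:main}, but it does give a
better rate. The proof is in Appendix~\ref{app:sharp}.

\begin{theorem}[Sharper dependence on the horizon]\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, suppose that \eqref{eq:burn} holds with
$c_0\ge32\Cn$. Let $D=\min\{H,1/\min\{\sigma^+,\sigma^-\}\}$. With probability at
least $1-\delta$,
\[
\Gap(\widehat\mu,\widehat\nu)\le125\sqrt{\Cn\Cr H^2D\,S(A+B)L/K}.
\]
\end{theorem}

Thus, beyond the burn-in, $\widetilde O(\Cr H^3DS(A+B)/\varepsilon^2)$ samples
suffice. This is the order of the lower bound stated in~\cite[Theorem~4.4]{source}.

\section{Conclusion}
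The upper bound for RTZ-VI-LCB follows from a valid penalty, a crude estimate of its
size, and the small support of a deterministic best response. It holds as soon as
$K\ge S$. We have not revisited the lower bound or the general-sum extension
of~\cite{source}. We do not know whether Theorem~\ref{thm:sharp} also holds for all
$K\ge S$.

\appendix

\section{Preliminaries}
Hoeffding's bound says that a sum of $m$ independent fair signs exceeds $\sqrt{2mt}$
with probability at most $e^{-t}$. Chernoff's bound says that a binomial variable of
mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. The
next two facts are also known, and we include their proofs.

\begin{lemma}[TV duality]\label{lem:dual}
With $V\wedge\alpha$ the entrywise minimum,
\[
\cT_\sigma(p,V)=\max_{\alpha\in\{V(s):\,s\in\cS\}}
\big\{p(V\wedge\alpha)-\sigma(\alpha-\min V)\big\}.
\]
\end{lemma}
\begin{proof}
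For every such $\alpha$ and every $q\in\cU^\sigma(p)$, we have
$qV\ge q(V\wedge\alpha)\ge p(V\wedge\alpha)-\sigma(\alpha-\min V)$. Now form $q$ by
removing mass $\sigma$ from $p$, largest values of $V$ first, and placing it on a
minimizer of $V$. Both inequalities are equalities when $\alpha$ is the least value
from which mass was removed.
\end{proof}

\begin{lemma}[Empirical Bernstein bound]\label{lem:eb}
Let $Z_1,\dots,Z_n$ be i.i.d.\ in an interval of length $H$, with average $\bar Z$
and $v=\frac1n\sum_i(Z_i-\bar Z)^2$. For $t\ge1$, with probability at least
$1-2ne^{-t}$,
\[
|\bar Z-\E Z_1|\le4\sqrt{vt/n}+4Ht/n.
\]
\end{lemma}
\begin{proof}
Rescale to $H=1$, and put $X_i=Z_i-\E Z_i$ and $\Delta=|\bar Z-\E Z_1|$. Since
$e^{u-u^2}\le1+u$ for $|u|\le\frac12$, we have
$\E\exp\sum_i(\lambda X_i-\lambda^2X_i^2)\le1$ for $|\lambda|\le\frac12$. By
Markov's inequality, with the stated probability this sum is at most $t$ for all
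$\lambda=\pm1/k$ with $k\in\{2,\dots,n+1\}$. As $\frac1n\sum_iX_i^2=v+\Delta^2$,
this gives
\[
\Delta\le\frac{v+\Delta^2}{k}+\frac{kt}{n}\le\frac\Delta2+\frac vk+\frac{kt}{n}.
\]
Take $k=2+\lfloor\sqrt{nv/t}\rfloor$, which is at most $n+1$ because $v\le\frac14$.
\end{proof}

\section{Proof of Lemma~\ref{lem:data}}\label{app:data}
Form $\cD'$ by adding fresh behavior transitions to $\cD_0$ until each $(h,s)$ has
exactly $n_h(s)$.

\paragraph{(a) Independence.}
Condition on $\cD^{\mathsf a}$, on the episodes of $\cD^{\mathsf m}$ up to their
states at step $h$, and on all selections and additions at earlier steps. This fixes
the part of $\cD'$ before step $h$. By the Markov property, the transitions at step
$h$ are independent and have the behavior law, and the selection ignores their
outcomes. So the part of $\cD'$ at step $h$ has the asserted product law, which
depends only on $\cD^{\mathsf a}$. Induction on $h$ gives (a).

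\paragraph{(b) No additions are needed.}
Fix $(h,s)$ and pair the episodes of the two halves. Condition on which pairs have
exactly one member visiting $(h,s)$. Then $\Na-\Nm$ is a sum of $m\le\Na+\Nm$
independent fair signs. If $n_h(s)>\Nm$, then $m\le2\Na$ and
$\Na-\Nm>10\sqrt{\Na\ell}\ge\sqrt{50m\ell}$. By Hoeffding's bound, this happens for
some $(h,s)$ with probability at most $HSe^{-25\ell}\le\delta/4$.

\paragraph{(c) Counts.}
Suppose $K\dn_h(x)\ge3600L$. By Chernoff's bound,
$\Na_h(s)\ge K\dn_h(s)/4\ge900L$ except with probability $e^{-225L}$. As $\ell\le L$,
this implies $n_h(s)\ge\frac23\Na_h(s)-1\ge K\dn_h(s)/8$. Given such a
$\cD^{\mathsf a}$, the count $N_h(x)$ is binomial with mean at least
$K\dn_h(x)/8\ge450L$. It is therefore at least $K\dn_h(x)/16$ except with
probability $e^{-56L}$. Since $\sum_{h,x}\dn_h(x)=H$, at most $KH$ pairs $(h,x)$ are
involved. The total failure probability is at most $2KHe^{-56L}\le\delta/4$.\qed

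\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The proof has three steps, and only the first is probabilistic.

\subsection{Step 1: Controlling the penalty}
Put $y_h(x)=32\Cn L/(K\dn_h(x))\in(0,\infty]$. We claim that with probability at
least $1-3\delta/4$, for all $(h,x)$ and both signs,
\begin{equation}\label{eq:good}
\big|\cT_{\sigma^\pm}(\hP_{h,x},\pm\hV^\pm_{h+1})-
\cT_{\sigma^\pm}(P^0_{h,x},\pm\hV^\pm_{h+1})\big|
\ \le\ \beta_h^\pm(x)\ \le\ H\sqrt{y_h(x)}.
\end{equation}
By Lemma~\ref{lem:data}(b), it is enough to run the algorithm on $\cD'$ and show
that each inequality fails with probability at most $\delta/4$.

\emph{The left inequality.} Fix $h$. Condition on $\cD^{\mathsf a}$, on the part of
$\cD'$ after step $h$, and on the actions in $\cD'$ at step $h$. Then
$V=\pm\hV^\pm_{h+1}$ and $N=N_h(x)$ are fixed. By Lemma~\ref{lem:data}(a), the $N$
successors of $(h,x)$ are i.i.d.\ with law $P^0_{h,x}$. The error on the left of
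\eqref{eq:good} never exceeds $H$, which settles $N=0$. For $N\ge1$,
Lemma~\ref{lem:dual} bounds it by
\[
\max_{\alpha\in\{V(s):\,s\in\cS\}}\big|(\hP_{h,x}-P^0_{h,x})(V\wedge\alpha)\big|.
\]
Apply Lemma~\ref{lem:eb} with $t=3L$ at each of these at most $S$ levels. Clipping
is $1$-Lipschitz, so it does not increase variance. With $v=\Var_{\hP_{h,x}}(V)$,
the error is thus at most
\[
4\sqrt{3vL/N}+12HL/N\le\max\big\{\sqrt{192vL/N},\,24HL/N\big\}.
\]
Being also at most $H$, it is at most $\beta_h^\pm(x)$. Since
$\sum_xN_h(x)\le K/2$, a union bound over signs, levels, $x$ and $h$ gives failure
probability at most $2SKHe^{-3L}\le2\delta/(KH^2)\le\delta/4$.

\emph{The right inequality.} If $y_h(x)\ge1$, use $\beta_h^\pm\le H$. Otherwise
$K\dn_h(x)>32\Cn L\ge3600L$, and Lemma~\ref{lem:data}(c) gives
$2\Cn L/N_h(x)\le y_h(x)<1$. The variance in \eqref{eq:beta} is at most $H^2$, so
both terms of the maximum there are at most $H\sqrt{y_h(x)}$.

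\subsection{Step 2: Decomposing the gap}
Assume \eqref{eq:good}. We treat the first term of the gap and drop the superscript
$+$. The update rule gives
\begin{equation}\label{eq:sandwich}
\min\big\{r_h(x)+\cT_\sigma(P^0_{h,x},\hV_{h+1}),\,H\big\}
\le\hQ_h(x)\le r_h(x)+\cT_\sigma(P^0_{h,x},\hV_{h+1})+2\beta_h(x).
\end{equation}
This includes the case $N_h(x)=0$, where $\hQ_h(x)=\beta_h(x)=H$.

The left inequality implies $V_h^{\mu,\widehat\nu,\sigma}\le\hV_h$ for every $\mu$,
by backward induction. Indeed, if this holds at $h+1$, then the bracket in
\eqref{eq:bellman} is at most both terms of the minimum in \eqref{eq:sandwich}.
Hence $V_h^{\mu,\widehat\nu,\sigma}(s)\le\E_{\mu,\widehat\nu}\hQ_h(x)\le\hV_h(s)$,
because $\widehat\nu_h(s)$ is a minimax strategy for $\hQ_h(s,\cdot,\cdot)$.

Next, let $\mu$ be a \emph{deterministic} policy with
$\mu_h(s)\in\arg\max_a\E_{b\sim\nu_h^\star(s)}\hQ_h(s,a,b)$. This maximum is at
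least the value $\hV_h(s)$. For every $P\in\cU^\sigma(P^0)$, the right inequality in
\eqref{eq:sandwich} therefore gives
\begin{equation}\label{eq:rec}
\hV_h(s)\le\E_{b\sim\nu_h^\star(s)}\big[r_h(x)+P_{h,x}\hV_{h+1}+2\beta_h(x)\big],
\qquad x=(s,\mu_h(s),b).
\end{equation}
Take $P$ to be the worst-case kernel for $(\mu,\nu^\star)$, so that
$V_1^{\mu,\nu^\star,P}=V_1^{\mu,\nu^\star,\sigma}\le V_1^{\star,\sigma}$, and put
$w_h=d_h^{\mu,\nu^\star,P}$. Iterating \eqref{eq:rec} yields
\begin{equation}\label{eq:gap}
V_1^{\star,\widehat\nu,\sigma}(\varrho)-V_1^{\star,\sigma}(\varrho)
\le\hV_1(\varrho)-V_1^{\mu,\nu^\star,P}(\varrho)
\le2\sum_{h=1}^H\sum_xw_h(x)\beta_h(x).
\end{equation}

For the second term of the gap, exchange the players and apply the same argument to
$(-r,-\hQ^-,-\hV^-,\beta^-,\sigma^-)$. The cap $H$ in \eqref{eq:sandwich} becomes
$0$, which bounds every value of the negated game. When $N_h(x)=0$, the middle term
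of \eqref{eq:sandwich} is $0$ and the right side is at least $H-1$. We obtain
\eqref{eq:gap} for this term with $w_h=d_h^{\mu^\star,\nu,P}$, where $\nu$ is
deterministic and $P\in\cU^{\sigma^-}(P^0)$.

\subsection{Step 3: Summing up}
In either case one player is deterministic, so the distribution $w_h$ has at most
$M$ points in its support. Definition~\ref{def:C} is uniform over policies and
kernels, so it applies although $w_h$ depends on the data. Summing over the support,
\begin{equation}\label{eq:cover}
\sum_x\frac{w_h(x)}{\dn_h(x)}\le\Cr\sum_x\max\{1,Mw_h(x)\}\le2\Cr M,
\quad\text{so}\quad
\sum_xw_h(x)y_h(x)\le\frac{64\Cn\Cr ML}{K}.
\end{equation}
Insert $\beta_h\le H\sqrt{y_h}$ into \eqref{eq:gap} and apply Jensen's inequality to
get
\[
\Gap(\widehat\mu,\widehat\nu)\le16H^2\sqrt{\Cn\Cr ML/K}.
\]
Finally, summing a geometric series shows that
\[
g(\sigma)=\sum_{j=1}^{H-1}\frac{1-(1-\sigma)^j}{\sigma}\ge H-1.
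\]
Thus $f\ge H-1\ge H/2$, which gives the stated bound. Since $f$, $L$ and
$1/\dn_{\mathsf m}$ are at least $1$, condition \eqref{eq:burn} implies $K\ge S$.
This completes the proof of the main theorem.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
We keep the notation of Appendix~\ref{app:main} and estimate \eqref{eq:gap} more
carefully.

\paragraph{The penalty.}
As $Mf\ge H$, condition \eqref{eq:burn} gives $y_h(x)\le H^{-2}$ whenever
$\dn_h(x)>0$. On the event of Step~1, such pairs satisfy
$2\Cn L/N_h(x)\le y_h(x)$, and hence
\[
\beta_h(x)\le1,\qquad
\beta_h(x)^2\le y_h(x)\big(\Var_{\hP_{h,x}}(\hV_{h+1})+1\big).
\]
A variable $Y\in[0,1]$ has $\E e^Y\le e^{2\E Y}$. So the average of $N$ independent
copies is at most $2\E Y+3L/N$, except with probability $e^{-3L}$. Under the
conditioning of Step~1, apply this to
$Y=(\hV_{h+1}(s')-P^0_{h,x}\hV_{h+1})^2/H^2$ with $s'\sim P^0_{h,x}$, for both signs
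and all visited $(h,x)$. At an extra failure probability $KHe^{-3L}\le\delta/4$, we
get $\Var_{\hP_{h,x}}(\hV_{h+1})\le2\Var_{P^0_{h,x}}(\hV_{h+1})+1$. Therefore
\begin{equation}\label{eq:betavar}
\beta_h(x)^2\le2y_h(x)\big(\Var_{P^0_{h,x}}(\hV_{h+1})+1\big)
\qquad\text{whenever }\dn_h(x)>0.
\end{equation}

\paragraph{The range.}
For $h\ge2$, every state is reachable under some kernel in $\cU^\sigma(P^0)$. As
$\Cr<\infty$, every $x$ of positive weight in \eqref{eq:rec} then has $\dn_h(x)>0$,
so $\beta_h(x)\le1$. The update rule also gives $\min\hV_h\ge\min\hV_{h+1}$. With
$U_h=\hV_h-\min\hV_h$, inequality \eqref{eq:rec} implies
\begin{equation}\label{eq:U}
U_h(s)\le3+\E_{b\sim\nu_h^\star(s)}P'_{h,x}U_{h+1}
\qquad\text{for all }h\ge2,\ s\in\cS,\ P'\in\cU^\sigma(P^0).
\end{equation}
In the negated game the rewards are at most $0$ and
$\min\hV_h\ge\min\hV_{h+1}-1$, so \eqref{eq:U} holds there too. Let $P'_{h,x}$ be
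$(1-\sigma)P^0_{h,x}$ plus mass $\sigma$ at a zero of $U_{h+1}$. This gives
$\max U_h\le3+(1-\sigma)\max U_{h+1}$, so $U_h\le R:=\min\{H,3/\sigma\}$ for
$h\ge2$.

\paragraph{The variance.}
Let $\E$ now refer to the trajectory with marginals $w_h$ and kernel $P$. For
$h\ge2$, combine \eqref{eq:U}, Jensen's inequality and $(u-3)_+^2\ge u^2-6u$ for
$u\ge0$ to obtain
\[
\E\Var_{P_{h,x_h}}(U_{h+1})
=\E U_{h+1}(s_{h+1})^2-\E(P_{h,x_h}U_{h+1})^2
\le\E U_{h+1}(s_{h+1})^2-\E U_h(s_h)^2+6R.
\]
For $h=1$ the left side is at most $\E U_2(s_2)^2$. Since $U_{H+1}=0$, the sum over
$h$ is at most $6HR$. Moreover,
\[
\Var_{P^0_{h,x}}(\hV_{h+1})\le P^0_{h,x}(U_{h+1}-P_{h,x}U_{h+1})^2
\le\Var_{P_{h,x}}(U_{h+1})+\sigma R^2,
\]
and $\sigma R^2\le3R$. Hence
$\sum_h\E[\Var_{P^0_{h,x_h}}(\hV_{h+1})+1]\le10HR$. By \eqref{eq:betavar},
\eqref{eq:cover} and the Cauchy--Schwarz inequality, the right side of
\eqref{eq:gap} is at most $2\sqrt{1280\,\Cn\Cr H^2RML/K}$. The theorem follows from
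$R\le3D$.\qed

\section{Counterexample for Remark~\ref{rem:fix}}\label{app:example}
We show that the bound fails if $\sigma^+$ and $\sigma^-$ are exchanged in
Definition~\ref{def:C}. Fix any $\Cn,c_0,c_1>0$. Let $H=S=A=B=2$, so that $f=1$, and
let $\delta=1/4$. Put $\kappa=\max\{2048\Cn,64c_0,14400\}$ and $\eta=\kappa L/K$,
and let $K\to\infty$.

Take $\sigma^+=1$ and $\sigma^-=\eta$. The two states $u,z$ are absorbing under
$P^0$. The law $\varrho$ is concentrated at $u$, and $\varrho^{\mathsf n}$ is
uniform. The rewards are
\[
r_1\equiv0,\qquad r_2(u,\cdot,\cdot)\equiv1,\qquad
r_2(z,\cdot,\cdot)=\begin{pmatrix}1/4&1/2\\1/4-\eta&0\end{pmatrix}.
\]
The unique saddle point of this matrix is $(1,1)$. The behavior policy is uniform,
except that at step $2$ in $z$ it plays row $2$ with probability $\eta$. Thus
$\dn_2(z,2,b)=\eta/4=\dn_{\mathsf m}$, all other visitation probabilities are at
least $1/8=1/M$, and \eqref{eq:burn} holds. The policy $\mu^\star$ never plays that
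row, and kernels in $\cU^{\sigma^-}(P^0)$ reach $z$ with probability at most $\eta$.
So the exchanged coefficient is at most $4$, and the claimed bound tends to $0$.

Write $\beta_{ab}=\beta_2^+(z,a,b)=\min\{4\Cn L/N_2(z,a,b),2\}$. By
Lemma~\ref{lem:data}, with probability at least $7/8$ we have $\beta_{1b}=o(1)$ and
$\beta_{2b}\le256\Cn/\kappa\le1/8$. By Markov's inequality, with probability at
least $3/4$ we have $N_2(z,2,1)\le\kappa L$, so that
$\beta_{21}\ge\gamma:=4\Cn/\kappa$.

Suppose both events occur, and put weight $t$ on column $2$ of
$\hQ_2^+(z,\cdot,\cdot)$. The payoff of row $2$ strictly decreases in $t$. It
exceeds the payoff of row $1$ by at least $\gamma-o(1)$ at $t=0$, and this
difference has slope at least $-1$. The minimax strategy $\widehat\nu_2(z)$
therefore has $t\ge\gamma-o(1)$. Since $\sigma^+=1$, the worst-case kernel sends $u$
to $z$, and
\[
\Gap(\widehat\mu,\widehat\nu)\ge
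V_1^{\star,\widehat\nu,\sigma^+}(u)-V_1^{\star,\sigma^+}(u)=t/4\ge\gamma/4-o(1).
\]
This happens with probability at least $5/8>\delta$, which contradicts the claimed
bound for large $K$.

\end{document}
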